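# How Much of the Forest Must Be Kept? Tight Bounds on Replacing Forest Search in Multi-Turn Program Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Scattered Forest Search (SFS) may revise any program it has generated. From a version-space analysis, Tanaka and Sato suggest that a simpler method, which revises only a few programs, can take its place. We determine how far such a replacement can go in the worst case. Let $\Lambda(T,S)$ be the number of rounds needed to match a $T$-round forest search when at most $S$ programs remain eligible for revision at any time. For $2\log T\le S\le T$, we prove

$$\log\Lambda(T,S)=\Theta\!\left(\log T+\frac TS+\Big(1-\frac ST\Big)\sqrt{T\log\frac{2T}{S}}\right).$$

For $S\le\log T/\log\log T$, we prove $\log\Lambda(T,S)=\Theta(T)$. Thus keeping $0.99T$ programs can still cost $2^{\Omega(\sqrt T)}$ rounds, and polynomial overhead is possible exactly when $T-S=O(\sqrt T\log T)$. The lower bounds allow restarts, unlimited shared information and unlimited computation.

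## 1 Introduction

In multi-turn program correction, an LLM revises programs in response to feedback, and a search rule chooses which program to revise next. SFS (Light et al., 2025) grows a forest of revisions and passes lessons between its branches. Tanaka and Sato (2026) compare it with two simpler methods. Line always revises the latest program. Iterative Refinement of Repair Instructions (IRRI) revises a fixed set of initial programs while improving its instructions. They study version spaces over pairs of programs and instructions, find that short runs of SFS resemble IRRI, and suggest that the machinery of SFS may be unnecessary.

Their theorems describe when the version space shrinks and when it contains a true hypothesis. They do not bound the number of rounds lost by the simplification. Moreover, a bad example for Line or IRRI would leave open whether some hybrid of the two works.

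We therefore study the property that makes both methods simple: only a small *pool* of programs remains eligible for revision. Line has a pool of one program, IRRI has a pool of $N$, and SFS keeps everything. We ask how many rounds the best method with pool size $S$ needs to match a $T$-round search.

Our analysis gives three conclusions. (1) Up to $S=\log T/\log\log T$, no method improves on restarted Line by more than a constant factor in the exponent. (2) From $S=2\log T$, the exponent falls like $T/S$, but it then stalls: enlarging the pool from $\sqrt T$ to $0.99T$ gains only a factor $\Theta(\sqrt{\log T})$. (3) Polynomial overhead requires room for all but $O(\sqrt T\log T)$ of the $T$ programs. We prove these with two explicit constructions and a general simulation that matches them.

## 2 Related work

Azarmehr et al. (2026b) introduced partially observable Markov chains with rewinding and compared adaptive with non-adaptive identification of the initial state. Our model adds instructions and a pool limit to theirs.

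The closest result is the caterpillar theorem of Azarmehr et al. (2026a). For a known, fully observable chain, a strategy that retains one state minimizes the expected time to reach a target. They also show that forbidding rewinding altogether can cost exponentially many steps. Their lower bound for adversarially noisy values applies to all strategies, so it does not separate pool sizes. Tran et al. (2026) report experimental gains from keeping old prefixes eligible for expansion.

In black-box optimization, exponential gaps between storing one and two search points are known from work of Storch, as surveyed by Doerr (2018). There the algorithm also forgets its earlier observations. Our strategies remember all of them. Deterministic computations can be retraced cheaply from logarithmically many checkpoints (Griewank, 1992), whereas repeating a random revision need not reproduce the discarded program.

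Several of our tools are classical. The first construction composes ramp secret sharing (Blakley and Meadows, 1984) along a tree, in the manner of Benaloh and Leichter (1988). It uses the register bound for trees (Sethi and Ullman, 1970). The second uses a random challenge, as in proofs of space (Dziembowski et al., 2015), and is analyzed by lazy sampling (Bellare and Rogaway, 2006). Our contribution is the trade-off between pool size and rounds. To our knowledge, neither its lower nor its upper bound was known.

## 3 Problem setting and refinement methods

### 3.1 Problem setting

Fix a finite set $R$ of repair instructions and a finite set $E$ of observations, each with at least two elements. An *environment* consists of:

- a finite set $C$ of programs, including a prompt $p$;
- a set $C^\star\subseteq C\setminus\{p\}$ of correct programs;
- a probability kernel $P(c',e\mid c,r)$, representing the LLM and the tests.

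A run grows a tree whose node $0$ carries $c_0=p$. The children of node $0$ are the initial programs. The pool is initially empty. Round $t$ has three steps.

1. The strategy chooses an instruction $r_t$ and a node $v_t$ that is either $0$ or in the pool.
2. Node $t$ is created as a child of $v_t$, with a fresh draw $(c_t,e_t)\sim P(\cdot\mid c_{v_t},r_t)$. The strategy sees $e_t$.
3. The strategy chooses the new pool as a subset of the old pool together with node $t$.

A strategy has *pool size $S$* if its pool never exceeds $S$ nodes. It may know the environment, randomize, and remember the whole history $(v_s,r_s,e_s)_{s\le t}$. As in Pass@$k$, it *succeeds* if some generated program is correct. Appendix B extends the lower bounds to strategies that read the programs but do not know the LLM.

### 3.2 Line, IRRI and SFS

Line has pool size $1$, as does the caterpillar algorithm. IRRI with $N$ initial programs has pool size $N$. Beam search of width $w$ has pool size at most $2w$. SFS has no pool limit.

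Shared information of bounded length fits the model: text sent to the LLM belongs to $r_t$, and the verdicts and lessons returned belong to $e_t$. In version-space terms, a hypothesis $(c,r)$ can be tried only while $c$ is in the pool.

## 4 Theoretical analysis of bounded pools

### 4.1 Definition and main result

Let $\Lambda(T,S)$ be the least $B$ with the following property. In every environment where some $T$-round strategy succeeds with probability at least $1/2$, some $B$-round strategy with pool size $S$ does too.

Logarithms are binary, and implied constants depend only on $|R|$ and $|E|$. Write

$$\lambda=\log(2T/S),\qquad \Phi=(1-S/T)\sqrt{T\lambda}.$$

**Theorem 1.** For all sufficiently large $T$, the following hold.

1. (Small pools) If $1\le S\le\log T/\log\log T$, then $\log\Lambda(T,S)=\Theta(T)$.
2. (Larger pools) If $2\log T\le S\le T$, then $\log\Lambda(T,S)=\Theta(\log T+T/S+\Phi)$.

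The lower bound in part 2 holds for every $1\le S\le T$.

Appendix A.4 derives this from Theorems 2–4. It gives four regimes.

| Pool size | $\log\Lambda(T,S)$ |
|---|---|
| $1\le S\le\log T/\log\log T$ | $\Theta(T)$ |
| $2\log T\le S\le\sqrt{T/\log T}$ | $\Theta(T/S)$ |
| $\sqrt{T/\log T}\le S\le T/2$ | $\Theta\big(\sqrt{T\log(T/S)}\big)$ |
| $T/2\le S\le T$ | $\Theta\big(\log T+(T-S)/\sqrt T\big)$ |

Both constructions use only the instructions and observations $0$ and $1$. Any other instruction acts as $0$. They share the following conventions.

- A program *reads* $k$ bits if the next $k$ refinements along a path record their instructions in the program.
- A program *prints* a string if the next refinements along a path return its bits as observations, whatever the instructions.
- Each initial program contains a fresh uniform password $w$. Instruction $0$ produces a *lock*, which reads $|w|$ bits and ends in a correct program exactly when they equal $w$. No other program is correct.
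- All observations other than printed bits are $0$. Unspecified refinements produce an absorbing *dead* program.

The constructions differ in what instruction $1$ does to an initial program.

### 4.2 Small pools: nested sharing

Suppose $S\ge1$ and $5(2S+2)^{S+1}\le T$. Let $h=S+1$, and let $d=2^g$ be the least power of two with $d\ge h$. Set

$$n_0=\lfloor T/(5d^h)\rfloor\ge1,\qquad n_i=(d-1)^in_0.$$

The password has $n_h$ bits. Instruction $1$ turns an initial program into a *dealer* of height $h$ with secret $w$.

A dealer of height $i\ge1$ splits its secret into blocks $s_1,\dots,s_{d-1}$ of $n_{i-1}$ bits and sets $s_0=0$. When created, it draws a uniform mask $\rho\in\{0,1\}^{n_{i-1}}$. It then reads a $g$-bit index $a$. The last step of this reading creates a dealer of height $i-1$ with secret $s_a\oplus\rho$. A dealer of height $0$ prints its secret.

**Theorem 2.** This environment has the following properties.

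1. (Forest search) Some strategy always succeeds within $T$ rounds.
2. (Bounded pool) Every $B$-round strategy with pool size $S$ succeeds with probability at most $B\,2^{-T/40}$.

The proof is in Appendix A.1. Each level forces the strategy to hold one more program, while losing only a $1/d$ fraction of the information rate. With pool size $S$, the feedback is independent of the passwords, however long the run.

### 4.3 Larger pools: a line followed by a challenge

Fix integers $1\le j\le L\le2^\ell$. The password has $\ell$ bits. Instruction $1$ turns an initial program into a *spine program* of level $1$.

A spine program of level $i$ contains $w$ and tables $f_1,\dots,f_i:\{0,1\}^\ell\to\{0,1\}^\ell$. It inherits the first $i-1$ tables and draws $f_i$ uniformly when created. It can be refined in two ways.

- Instruction $0$ starts a *query branch*, which reads $z\in\{0,1\}^\ell$ and prints $f_i(z)$.
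- Instruction $1$ produces a spine program of level $i+1$ if $i<L$, and a *challenge* if $i=L$.

When created, a challenge independently draws a uniform $j$-subset $J\subseteq\{1,\dots,L\}$ and a uniform $z\in\{0,1\}^\ell$. It prints $J$, $z$ and

$$y=w\oplus\bigoplus_{i\in J}f_i(z),$$

using $(j+2)\ell$ bits in total.

**Theorem 3.** For $1\le S<L$, this environment has the following properties.

1. (Forest search) Some strategy always succeeds within $L+10j\ell$ rounds.
2. (Bounded pool) Every $B$-round strategy with pool size $S$ succeeds with probability at most
$$B\binom Sj\Big/\binom Lj+B^2\,2^{-\ell}.$$

The proof is in Appendix A.2. Feedback at the end of one branch says which earlier programs to revisit and which instructions to give them. The example therefore needs two features of SFS together: information shared across branches, and access to old intermediate programs.

A bounded pool must either anticipate $z$, at cost $2^{\Omega(\ell)}$, or happen to retain $J$, at cost about $(L/S)^j$. Balancing these costs under $j\ell=O(T)$ gives the square root in Theorem 1. Taking $j>S$ gives the term $T/S$.

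### 4.4 A matching simulation

**Theorem 4.** The following upper bounds hold.

1. (Restarted Line) $\Lambda(T,1)\le2T(1+|R|)^T$.
2. (Bounded pool) For large $T$ and $2\log T\le S\le T$, we have $\log\Lambda(T,S)=O(\log T+T/S+\Phi)$.

The simulations use the given $T$-round strategy only as a black box and need no knowledge of the environment.

The proof is in Appendix A.3. The simulation keeps only nodes with large subtrees and regenerates small subtrees by rejection sampling. Before discarding a node, it runs every small experiment from it. It then has to guess only the few nodes that will later acquire another large subtree. Hence the two costs in Section 4.3 account for the worst case over all environments.

## 5 Conclusion

Under full observation, one retained program suffices. With feedback from fixed alphabets, a general replacement for forest search at polynomial cost must have room for almost the entire forest. Extending the short-run similarity found by Tanaka and Sato to a performance guarantee therefore requires assumptions on the LLM that exclude our examples.

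Our results are asymptotic and worst-case, so they do not conflict with their experiments. The successful strategies in Theorems 2 and 3 are designed for those environments, and we make no such claim for the particular MCTS rule of SFS. For $\log T/\log\log T<S<2\log T$, we determine the exponent only between $\Omega(T/S)$ and $O(T)$.

## Appendix A: Proofs

We condition on the coins of any given strategy and treat it as deterministic. The subtree of a node includes the node itself. For a history consistent with the strategy, the joint probability of that history and the programs $c_1,\dots,c_t$ is

$$\prod_{u=1}^tP(c_u,e_u\mid c_{v_u},r_u).\tag{1}$$

This is the same as if its tree and instructions had been fixed in advance.

### A.1 Proof of Theorem 2

A leaf has *rank* $0$. The rank of any other node is the largest rank of its children, increased by one if at least two children attain it. This is the Strahler number. The first lemma is the standard register argument, stated for our pools.

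**Lemma 1.** If a node $u\ne0$ has rank $k$ at the end of a run, then at some time the pool contains at least $k$ nodes of its subtree.

*Proof.* For $k=0$ there is nothing to prove. For $k=1$, the node $u$ has a child, so it was in the pool.

For $k\ge2$, some $v$ in the subtree has two children $u',u''$ of rank $k-1$. By induction, the pool contains $k-1$ nodes of their respective subtrees at times $t',t''$. Assume $t'\le t''$.

Take a node $x$ in the subtree of $u''$ that is in the pool at time $t''$. Let $x'$ be the deepest node on the path from $v$ to $x$ that exists at time $t'$. Either $x'=x$, or $x'$ is refined after $t'$. Discarded nodes never return, so $x'$ is in the pool at time $t'$. It lies outside the subtree of $u'$, which gives $k$ nodes. ∎

**Lemma 2.** Fix a finite tree of instructions, grown from a newly created dealer of height $i$. If its root has rank less than $i$, the law of its observations does not depend on the dealer's secret.

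*Proof.* The claim is vacuous for $i=0$. For $i\ge1$, consider the dealers of height $i-1$ in the tree. None is an ancestor of another. At most one has rank at least $i-1$, since the lowest common ancestor of two such nodes would have rank at least $i$.

Given the secret and the mask $\rho$, their subtrees are independent. By induction, the observations in each non-exceptional subtree have a law that depends on neither the secret nor $\rho$. The exceptional dealer, if present, receives $s_a\oplus\rho$ for a fixed $a$, which is uniform for every secret. All remaining observations are $0$. ∎

*Proof of Theorem 2.* **Part 1.** Create an initial program and a dealer of height $h$. Expand the complete binary tree of depth $gh$ below it, and let all $d^h$ dealers of height $0$ print. Recover the secrets from the bottom up using $s_a=(s_a\oplus\rho)\oplus(s_0\oplus\rho)$. Then enter $w$ into a lock. The number of rounds is

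$$2+(2d^h-2)+d^hn_0+(1+n_h)\le5d^hn_0\le T.$$

**Part 2.** Draw the passwords of the successive initial programs in advance. By Lemma 1, every dealer of height $h$ has rank at most $S<h$ in every possible history.

By (1), the probability of a history given the passwords factors over the subtrees of these dealers, since all other observations are $0$. By Lemma 2, no factor depends on the passwords. The history is therefore independent of them.

At most $B$ strings are entered into locks, so the success probability is at most $B2^{-n_h}$. Finally, $d\ge h\ge2$ gives

$$n_h=(1-1/d)^h\,d^hn_0\ge\frac14\cdot\frac T{10}.\qquad∎$$

### A.2 Proof of Theorem 3

**Part 1.** Create an initial program, a full spine and a challenge. Let the challenge print, query $f_i(z)$ for each $i\in J$, and enter $w$ into a lock. The number of rounds is

$$1+L+1+(j+2)\ell+j(1+2\ell)+(1+\ell)\le L+10j\ell.$$

**Part 2.** A *cell* is a pair $(v,z)$ with $v$ a spine node. Its value is the entry at $z$ of the table drawn at $v$. A cell is *used* when a query branch of $v$ finishes reading $z$, or when a newly created challenge includes it in $y$. All cells used in one round have the same argument $z$.

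Call a spine node *open* if the pool contains it or a node in one of its query branches. Otherwise call it *closed*. These sets of nodes are disjoint for distinct spine nodes, so at most $S$ spine nodes are open. A closed node stays closed, and none of its query branches can ever be started or extended.

Consider a newly created challenge with spine ancestors $u_1,\dots,u_L$. Call it *bad* if either of the following holds:

- its $z$ is the argument of a previously used cell;
- all $u_i$ with $i\in J$ were open at the start of the round.

Since $J$ and $z$ are fresh, the conditional probability of this is at most $(B-1)2^{-\ell}+\binom Sj/\binom Lj$. Hence

$$\Pr[\text{some challenge is bad}]\le B(B-1)2^{-\ell}+B\binom Sj\Big/\binom Lj.\tag{2}$$

Stop the run when the first bad challenge draws $(J,z)$, and sample each cell at its first use. At a challenge that is not bad, all $j$ cells are unsampled, and some $u_i$ with $i\in J$ is closed. Draw $y$ and the other $j-1$ cells independently and uniformly. Define the value of $(u_i,z)$ by the equation for $y$. This gives the correct joint law.

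The cell $(u_i,z)$ is never used again in the stopped run. Indeed, $u_i$ is closed, and another challenge with argument $z$ would be bad. Thus the stopped history can be generated without consulting any password, and it is independent of the passwords.

Each of the at most $B$ strings entered into locks in the stopped run is therefore correct with probability $2^{-\ell}$. Adding $B2^{-\ell}$ to (2) proves the claim. ∎

### A.3 Proof of Theorem 4

Give node $0$ the empty *address*. If the $k$-th child of a node with address $\omega$ is created with instruction $r$, give it the address $\omega(r,k)$. We may draw a program and an observation for every address in advance, applying $P$ independently to the program at the parent address. Any run can read its outcomes from this *address table*, since it uses each address at most once.

**Part 1.** An address $(r_1,k_1)\cdots(r_i,k_i)$ reached within $T$ rounds satisfies $k_1+\dots+k_i\le T$. There are at most $\sum_i\binom Ti|R|^i=(1+|R|)^T$ such addresses.

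Let $q_\omega$ be the probability that the program at $\omega$ is correct. A union bound gives $\sum_\omega q_\omega\ge1/2$. A single path from the prompt with the instructions of $\omega$ ends in a correct program with probability $q_\omega$. Run each such path twice. This needs pool size $1$ and fails with probability at most $\exp(-2\sum_\omega q_\omega)\le1/e$.

**Part 2.** Let $A$ be the given $T$-round strategy. Fix integers $1\le\ell\le T$ and $0\le T_0\le T$, to be chosen later.

A *plan* is an ordered rooted tree with an instruction at every node. To *execute* it from a node $a$, create its top node as a child of $a$ and then create the rest of the tree. A *branch* is a plan with an observation at every node. Each subtree of a run below node $0$ defines a branch, with siblings ordered by creation time.

The numbers of plans and of branches with at most $\ell$ nodes are each at most

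$$Q=(4|R||E|)^\ell.$$

Set $M=4T^2Q$. Let $\mu_\beta(c)$ be the probability that executing the plan of $\beta$ from program $c$ gives the observations of $\beta$. Put $\mu_\varnothing=1$.

*The ideal simulation.* We grow a virtual run of $A$, ignoring the pool limit for now. A virtual node is an *anchor* if its index is at most $T_0$ or its current subtree has at least $\ell$ nodes. Every ancestor of an anchor is an anchor.

Suppose $A$ asks to refine $v$ with $r$. Let $a$ be the nearest anchor among $v$ and its ancestors. If $v=a$, put $\beta=\varnothing$. Otherwise let $\beta$ be the subtree of the child of $a$ that contains $v$. It has fewer than $\ell$ nodes and contains no anchor. Let $\beta^+$ be its plan with the requested node added.

Execute $\beta^+$ from $a$ repeatedly until the observations on $\beta$ equal the recorded ones. Replace the programs on $\beta$ by those of this execution, and take the new node's program and observation from it. The replacement is only bookkeeping and does not require seeing the programs.

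Only the top of $\beta^+$ can become an anchor in this round. If it does, we call the round a *promotion at $a$*. The program of an anchor never changes afterwards.

**Lemma 3.** After each virtual round, the history and all programs have the same joint law as in a real run of $A$. With probability at least $3/4$, no round needs more than $M$ executions.

*Proof.* Assume the first claim holds before the round. The history determines $a$ and $\beta$. Condition on the history and on all programs outside $\beta$. By (1), the programs on $\beta$ have the law of an execution from $c_a$ conditioned on the recorded observations. The accepted execution has exactly this law, so the replacement preserves the joint distribution. The new node's observation is unconstrained, so that node is drawn from $P$ given its parent's updated program. This proves the first claim by induction.

For the second claim, consider a real run. For every node index $u\ge1$, nonempty branch $\gamma$ and program $c$,

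$$\Pr[c_{v_u}=c,\ \text{the subtree of }u\text{ equals }\gamma\text{ at some time}]\le\Pr[c_{v_u}=c]\,\mu_\gamma(c).\tag{3}$$

To see this, condition on everything before round $u$. This fixes the address of $u$, and the table entries at and below it are unread. The event requires $r_u$ to be the top instruction of $\gamma$, and the addresses specified by $\gamma$ to carry its observations. This has conditional probability at most $\mu_\gamma(c)$.

Given the virtual state, the number of executions in a round is geometric with mean $1/\mu_\beta(c_a)$. By the first claim, we may apply (3) and sum over the top node $u$, the branch and $c$. Allowing also for $\beta=\varnothing$, we get

$$\mathbb E[1/\mu_\beta(c_a)]\le1+(T-1)Q\le TQ.$$

By Markov's inequality and a union bound, some round exceeds $M$ executions with probability at most $T^2Q/M=1/4$. ∎

**Lemma 4.** A plan with $n$ nodes can be executed from an available node using at most $\log n$ additional pool places. One further place suffices to retain its top.

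*Proof.* Work depth first and discard leaves immediately. At each node, treat a child with the largest subtree last, and discard the node as that child is created. The order of creation does not affect the law of the execution.

A one-node plan needs no place. For $n\ge2$, every child other than the last has at most $n/2$ nodes in its subtree. Induction gives the bound $\max\{1+\log(n/2),\log(n-1)\}=\log n$. ∎

*The bounded-pool trial.* Represent each anchor by the real top node of the execution that promoted it. To *retire* an anchor, execute every plan of at most $\ell$ nodes from it $M$ times for each remaining virtual round. Store the observations, and discard the anchor. Node $0$ is never retired.

A later round at a retired anchor uses the stored executions for that round and plan. The trial aborts if a round needs more than $M$ executions, or if a promotion occurs at a retired anchor. It uses at most

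$$TM\ell+T^2QM\ell\le8T^5Q^2$$

real rounds.

To couple the trial with the ideal simulation, give each anchor independent infinite lists of executions from its program, one list for each pair of a round and a plan. A list is consulted only in its own round, so drawing its first $M$ entries early changes nothing. The trial then agrees with the ideal simulation until it aborts. If it does not abort, every program in the final virtual tree has really been generated.

We choose which anchors to retire using a random set $G$, independent of these lists. Suppose that, for every outcome of the ideal simulation, no promotion occurs at a retired anchor with probability at least $\kappa$ over $G$. By Lemma 3, a trial succeeds with probability at least $\kappa(1/2-1/4)$. Running $\lceil4/\kappa\rceil$ independent trials gives success probability at least $1-1/e$. Hence

$$\log\Lambda(T,S)=O\big(\log T+\ell+\log(1/\kappa)\big).\tag{4}$$

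**(i) Case $2\log T\le S\le0.9T$.** Set

$$T_0=0,\qquad m=\lfloor S/5\rfloor,\qquad \ell=\big\lceil\max\{T/m,\sqrt{T\lambda}\}\big\rceil.$$

Let $G$ be a uniform $m$-subset of $\{1,\dots,T\}$. Retire a nonzero anchor as soon as it gains an anchor child, unless its index is in $G$.

Nonzero anchors without anchor children have disjoint subtrees of size at least $\ell$. There are thus at most $T/\ell\le m$ of them. The pool holds these, the anchors in $G$, at most $\log\ell$ working nodes, and one further node. That node is either a retained top or an anchor being retired. The total is at most $2m+1+\log T\le S$.

Let $K$ be the set of nonzero nodes with at least two anchor children at the end of the ideal simulation. A tree has fewer branching nodes than leaves, so $k=|K|\le T/\ell\le m$. If $K\subseteq G$, no promotion occurs at a retired anchor. Moreover,

$$\Pr[K\subseteq G]=\binom mk\Big/\binom Tk\ge\Big(\frac m{eT}\Big)^{T/\ell}=:\kappa.$$

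Thus $\log(1/\kappa)=O(\lambda T/\ell)=O(\sqrt{T\lambda})$. Since $\sqrt{T\lambda}\le10\Phi$ in this case, (4) gives the claim.

**(ii) Case $S>0.9T$.** Set

$$D=T-S+1+\lceil\log T\rceil,\qquad T_0=T-D,\qquad\ell=\lceil D/\sqrt T\rceil.$$

For large $T$, we have $D\le T/8$. After virtual round $T_0$, retire a uniform $D$-subset $G$ of $\{1,\dots,T_0\}$. Retire nothing else. At most $T_0$ anchors are held at any time, so the pool needs at most $T_0+1+\log\ell\le S$ places.

Let $K$ be the set of nodes in $\{1,\dots,T_0\}$ at which a promotion occurs after round $T_0$. Each has a child created after $T_0$ whose subtree has at least $\ell$ nodes. These subtrees are disjoint and lie among the last $D$ nodes. Therefore $|K|\le D/\ell\le\sqrt T$, and

$$\Pr[K\cap G=\varnothing]=\prod_{i=0}^{|K|-1}\Big(1-\frac D{T_0-i}\Big)\ge\Big(1-\frac{2D}T\Big)^{\sqrt T}\ge e^{-4D/\sqrt T}=:\kappa.$$

Since $D/\sqrt T\le\Phi+1$ for large $T$, (4) again gives the claim. ∎

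### A.4 Proof of Theorem 1

The upper bounds follow from Theorem 4, since $\Lambda$ is non-increasing in $S$.

**Part 1.** Put $\sigma=\log T/\log\log T$. For $S\le\sigma$,

$$(S+1)\log(2S+2)\le(\sigma+1)\log(4\sigma)=\log T-\sigma(\log\log\log T-2)+O(\log\log T).$$

For large $T$ this is at most $\log(T/5)$. Theorem 2 then gives $\Lambda(T,S)\ge2^{T/40-1}$.

**Part 2.** It suffices to prove the lower bound for each term separately.

*The term $\log T$.* A deterministic path whose first correct program has depth $T$ gives $\Lambda(T,S)\ge T$.

*The term $\Phi$.* We may assume $\Phi\ge80\log T$. In Theorem 3, take

$$L=\lceil(T+S)/2\rceil,\qquad j=\lceil\sqrt{T/\lambda}\rceil,\qquad\ell=\lfloor\Phi/40\rfloor.$$

Then $S<L$ and $j\le L\le2^\ell$. Also $j\le2\sqrt{T/\lambda}$, so the integer $10j\ell$ is at most $(T-S)/2$. Hence $L+10j\ell\le T$.

Let $x=T/S$. The arithmetic–geometric mean inequality gives $L/S\ge\sqrt x$. Since $1-1/x\le\log x$, we have $(1-1/x)\lambda\le2\log x$. Therefore

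$$\binom Sj\Big/\binom Lj\le(S/L)^j\le2^{-(j/2)\log x}\le2^{-\Phi/4}.$$

Success with probability $1/2$ requires $B2^{-\Phi/4}+B^22^{-\ell}\ge1/2$, so $\log B=\Omega(\Phi)$.

*The term $T/S$.* If $S>\sqrt T$, then $T/S=O(1+\Phi)$ and there is nothing further to prove. Otherwise take $L=j=S+1$ and $\ell=\lfloor T/(11j)\rfloor$. For large $T$, we have $L\le2^\ell$ and $L+10j\ell\le T$. Now $\binom Sj=0$, so Theorem 3 gives $B\ge2^{(\ell-1)/2}=2^{\Omega(T/S)}$. ∎

## Appendix B: Further analysis of readable programs

The programs in our constructions are hidden, and those of Section 4.3 are exponentially long. Neither feature is needed against a method that, like Line, IRRI and SFS, must work without knowing the LLM.

**Proposition 1.** Consider the environment of Theorem 2, or that of Theorem 3 with $L+10j\ell\le T$. There is a distribution over environments whose programs have $O(T^2)$ bits, with the following properties.

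1. The same $T$-round strategy always succeeds.
2. Suppose a $B$-round strategy with pool size $S$ sees every generated program, but is not told which environment was drawn. Its success probability exceeds the bound of the respective theorem by at most $B^22^{-T}$.

*Proof.* Draw the address table of Appendix A.3 for addresses of length at most $T$ with indices in $\{1,\dots,2^T\}$. Use these addresses as the new programs. Refining $\omega$ with $r$ produces $\omega(r,k)$ for a uniform index $k$, and returns the observation stored there. An address is correct when the program stored there is correct. Addresses of length $T$ refine to a dead program, as all nodes of depth $T$ do in the original environment.

Every run in the new environment corresponds to a run of positive probability in the original one. This proves part 1.

For part 2, the $B$ indices are distinct except with probability at most $B^22^{-T}$. While they are distinct, no table entry is read twice. Averaged over the table, the run can therefore be coupled with a run in the original environment in which the strategy also sees independent uniform indices. Such indices are merely additional coins, so the original bound applies. ∎
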